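# On the Exact Depth Advantage of Complex-Reaction Networks over Smooth Real-Valued Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Known approximation advantages of complex-reaction networks concern a single hidden layer. We show that an exponential advantage exists at every depth, even when the real-valued competitor uses smooth activations. For every $L\ge2$, we give a target that a complex-reaction network with $L$ hidden layers computes with $\mathrm{poly}(n)$ neurons, while real-valued networks with $L$ hidden layers need size $2^{\Omega(n)}$ to do noticeably better than the zero function. This holds for piecewise polynomial activations with unrestricted weights. It also holds for sigmoid, tanh, GELU, softplus and other standard activations, with weights up to an exponentially high power of those of the complex network. Conversely, we prove that a GELU, softplus or spline network with one more layer simulates every complex-reaction network of fixed depth in polynomial size. The lower bound also yields an exponential separation between all adjacent depths for each standard activation, which to our knowledge had been shown only for ReLU.

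## 1 Introduction

Complex-valued neural networks are used in signal processing, vision and sequence modeling, where deep architectures are the norm [13]. Their basic approximation theory is well developed. Voigtlaender [15] characterized the universal activations, and Geuchen and Voigtlaender [4] obtained optimal rates for smooth targets. These results do not say whether a complex-valued network can be much smaller than every real-valued one.

Zhang, Gao and Zhou [18] raised this question for *complex-reaction networks*, whose activation is zReLU. They stated an exponential separation for one hidden layer, using the radial function of Eldan and Shamir [3], and Wu et al. [16] carried the statement over to flexible transmitter networks. The upper bound in [18] passes through the moduli of hidden units, which a linear output layer does not supply, and we do not rely on it. Wu et al. [17] later proved that a finite shallow ReLU network cannot represent a non-degenerate complex neuron. None of these results covers a real-valued competitor with two or more hidden layers.

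Lower bounds against deep competitors are scarce even within the real-valued theory. Those of Eldan and Shamir [3] and Daniely [2] apply to one hidden layer. Telgarsky [12] treats piecewise polynomial activations, but his two depths must be far apart. Safran [10] recently separated all adjacent depths for ReLU, and noted that no separation between fixed depths, beyond one hidden layer, had been known for any standard nonpolynomial activation. His proof restricts the input until the first layer is affine and then merges that layer into the next. A curved activation does not allow this, because large weights recover its higher Taylor terms on any small region. These terms also let a real layer multiply, and zReLU is switched by the sign of a product. It is therefore unclear whether any advantage survives against smooth networks.

We show that an advantage of one layer survives. Our results are the following.

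- At every depth $L\ge2$, complex-reaction networks are exponentially smaller than real-valued networks of the same depth on an explicit target (Theorem 1). Spline activations are covered with unrestricted weights, and standard smooth activations under a generous weight bound.
- For every standard activation and every $L\ge1$, depth $L+1$ is exponentially more efficient than depth $L$, under the same weight bound (Corollary 1).
- With splines or a curved rectifier such as GELU, depth $L+1$ and polynomial width suffice to simulate every complex-reaction network of depth $L$ (Theorem 2).

Section 2 defines the models. Section 3 proves the separations, Section 4 proves the simulation, and Section 5 discusses what remains open. Supporting proofs are in the Appendix.

## 2 Complex-Reaction and Real-Valued Networks

Write $[z]_R$ and $[z]_I$ for the real and imaginary parts of $z$. The zReLU activation of [18] is
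$$
\sigma_{cr}(z)=z\cdot\mathbf 1\{[z]_R[z]_I\ge0\}.
$$
A *complex-reaction network* alternates complex affine maps with coordinatewise applications of $\sigma_{cr}$, and outputs the real part of a final affine map. Real inputs are given zero imaginary part. Throughout, *depth* means the number of hidden layers.

A neuron of a *real-valued network* applies a univariate activation to an affine combination of the inputs and of the neurons in earlier layers. The output is another such affine combination. Our lower bounds thus allow skip connections, but our constructions do not use them. Weight bounds never apply to biases.

**Definition 1.** In a *spline network*, each neuron has its own piecewise polynomial activation. Continuity is not required, and the values at breakpoints are arbitrary. The *size* is the total number of breakpoints, and the *degree* is the largest degree of a piece.

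This class contains networks with ReLU, threshold, squared ReLU and hard-swish units, and with learnable splines.

**Definition 2.** A continuous function $\varphi:\mathbb R\to\mathbb R$ is a *standard activation* if $\varphi=\ell_\pm+\psi_\pm$ on the half-line $\pm t\ge0$, where

- $\ell_+$ and $\ell_-$ are distinct affine functions;
- $\psi_\pm$ is holomorphic on the union of the discs $|z-t|\le(1+|t|)/4$ with $\pm t\ge0$, and $|\psi_\pm(z)|=O(1/(1+|z|))$ there.

It is a *curved rectifier* if, in addition, $\ell_+$ and $\ell_-$ have different slopes and $\psi_+,\psi_-$ are not both zero. The *size* of a $\varphi$-network is its number of neurons.

Sigmoid, tanh, arctan, softsign and ReLU are standard. GELU, SiLU, softplus, ELU and Mish are curved rectifiers.

We use two classical inequalities [1]. Let $p$ be a real polynomial of degree at most $k$, let $I$ be a compact interval, and let $E\subseteq I$ have positive measure. Then
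$$
\max_I|p'|\le\frac{2k^2}{|I|}\max_I|p|\qquad\text{(Markov)},\tag{1}
$$
$$
\max_I|p|\le\Big(\frac{4|I|}{|E|}\Big)^k\sup_E|p|\qquad\text{(Remez)}.\tag{2}
$$
Logarithms have base 2. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $L$ and $\varphi$.

## 3 Approximation

Our main result is the following.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Fix $L\ge2$ and a standard activation $\varphi$, and put $\gamma=c/L^2$. Let $n$ be sufficiently large, let $K$ be an integer with $n^8\le K\le2^{\gamma n}$, and put $W=2^{9K}$.*

*There exist $d\le3n^{L-1}$, a compactly supported, absolutely continuous probability measure $\mu$ on $\mathbb R^d$, and a function $f$ with values $\pm1$ on its support, all independent of $\varphi$, such that:*

*i) a complex-reaction network of depth $L$, width $O(d)$ and weights at most $W$ equals $f$ on the support of $\mu$;*

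*ii) we have*
$$
\mathbb E_{\boldsymbol x\sim\mu}\big(f_R(\boldsymbol x)-f(\boldsymbol x)\big)^2\ge1-4n/K
$$
*for every real-valued network $f_R$ of depth $L$ and size at most $2^{\gamma n}$ that is either*

- *(a) a spline network of degree at most $K^{1/(2L)}$, with arbitrary weights, or*
- *(b) a $\varphi$-network with weights at most $W^{\sqrt K}$;*

*iii) a $\varphi$-network of depth $L+1$, width $O(d)$ and weights at most $W$ has squared error at most $2^{-K}$.*

The zero function has error 1, so the networks in ii) capture almost nothing of $f$. With $K=\lfloor2^{\gamma n}\rfloor$, both the spline degree and the exponent in the weight bound may be exponential in $n$. Part iii) shows that the obstacle in (b) is the depth, since much smaller weights succeed with one more layer. In terms of the dimension, the lower bound is $2^{\Omega(d^{1/(L-1)})}$.

The same argument gives a depth hierarchy for real-valued networks.

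**Corollary 1.** *For every $L\ge1$, statements ii) and iii) hold for a target and a measure on $[-1,2^n]^d$, with $d\le2n^L$.*

The inputs of our target sit on a tree. Each inner input is an integer *mask* plus a tiny *signal*, and the binary digits of the mask are read from the children. A network must remove the mask before it can read the sign of the signal, so it climbs one level per layer. At the bottom, each digit depends on two signs jointly. One zReLU layer computes these digits, whereas one real layer can only add up contributions of separate signs. The real network thus falls one layer behind, and we show that it never catches up.

The tree follows the Boolean depth hierarchies of Sipser [11] and Håstad [5]. Nesting exponentially many small copies of a problem and freezing activation patterns are used by Safran [10]. Counting pieces along a line is as in Telgarsky [12], and the hardness of intersecting two halfspaces goes back to Minsky and Papert [8]. The main new steps are Lemmas 3–5, which control the polynomials that a frozen layer can still compute.

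### 3.1 The target

Put $\eta=2^{-K}$. Take the complete $n$-ary tree with levels $1,\dots,L$, where level 1 consists of the leaves and level $L$ of the root $o$. All random choices below are independent, and all signs are fair.

- A leaf $w$ carries two inputs $a_w,b_w$, with $\log|a_w|$ and $\log|b_w|$ uniform on $[1,2^{n^3}]$. Its digit is $\chi_w=\mathbf 1\{a_w>0,\ b_w>0\}$.
- An inner node $v$ has a signal $h_v$ and the digit $\chi_v=\mathbf 1\{h_v>0\}$. For $v\ne o$, the modulus $|h_v|$ is uniform on $[\eta/2,\eta]$. At the root, $-\log|h_o|$ is uniform on $[K,2K]$.
- An inner node $v$ with children $w_1,\dots,w_n$ carries the input
$$
x_v=P_v+h_v,\qquad P_v=\sum_{j=1}^n2^{j-1}\chi_{w_j}.
$$

Let $\mu$ be the law of all the inputs, and let
$$
f(\boldsymbol x)=\operatorname{sgn}\sin(2\pi x_o).
$$
On the support, $f=\operatorname{sgn}h_o$. One layer of $O(2^n)$ thresholds computes $f$ there, so the exponent in Theorem 1 has the right order for this target.

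### 3.2 Lemmas

We fix the parameters
$$
N=\lfloor2^{3\gamma n}\rfloor,\quad\Delta=N^L,\quad D=\Big\lfloor\frac K{8n^2}\Big\rfloor,\quad\Lambda=2^{3n^2D},\quad\rho=\frac1{8\Lambda}.
$$
For small $c$ and large $n$, they satisfy
$$
\sqrt K\le D,\qquad8\Delta^3\sqrt K\le2^n,\qquad\Delta^2\eta/\rho\le2^{-K/2}.\tag{3}
$$

Consider a spline network of depth $L$ whose size and degree are at most $N$. A *test* is the pre-activation of a neuron minus one of its breakpoints. The *pattern* of some layers is the list of signs, in $\{-,0,+\}$, of their tests.

The pattern of the first $k$ layers selects a polynomial piece for each neuron in those layers, with a constant piece at a breakpoint. Composing these pieces turns each test of the first $k+1$ layers into a polynomial in the input, of degree at most $\Delta$. If the pattern is the one at $\boldsymbol x$, we call this the *polynomial of the test at $\boldsymbol x$*. By induction over the layers, every line splits into at most
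$$
M=(2N\Delta+1)^L
$$
intervals or points on which the whole pattern is constant.

We write $\boldsymbol e_v$ and $\partial_v$ for the unit vector and the partial derivative associated with $x_v$.

**Lemma 1.** *For every $f_R$ in Theorem 1 ii), there are $\tau\ge0$ and a random spline network $g$ of depth $L$, with size and degree at most $N$, such that $\sup|g-f_R|\le1/K$ and the following hold.*

- *(P1) At any fixed input, the probability that some test has modulus less than $\tau$ is at most $N2^{-n}$.*
- *(P2) Suppose that the pattern of the first $k$ layers is constant on $\boldsymbol z+[-\rho,\rho]\boldsymbol e_w$. Let $T$ be the polynomial at $\boldsymbol z$ of a test in the first $k+1$ layers. On $\boldsymbol z+[-\eta,\eta]\boldsymbol e_w$, both $T$ and every $\partial_vT$ are within $\tau/2$ of polynomials of degree at most $D$.*

Lemma 1, proved in Appendix A.1, lets us treat cases (a) and (b) together. Its point is that the local degree $D$ is far below the precision $K$, even if $\Delta$ is not. This matters because ratios of polynomials of higher degree could decode the signs of the signals, as in Newman's approximation [9].

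From now on, tests refer to $g$, and probabilities include the choice of $g$, which is independent of the input.

**Definition 3.** In a *$v$-experiment*, we fix any $h\in\mathbb R$ and any values of the inputs outside the subtree of $v$. We draw the inputs strictly below $v$ as under $\mu$, and set $x_v=P_v+h$.

The first $k$ layers are *$\varepsilon$-insensitive* to $v$ if, in every $v$-experiment, with probability at least $1-\varepsilon$ the polynomials at $\boldsymbol x$ of all their tests satisfy
$$
|\partial_vT(\boldsymbol x)|\le\Lambda\big(|T(\boldsymbol x)|+\tau\big).\tag{4}
$$
They are *$\delta$-blind* to $v$ if, in every $v$-experiment, with probability at least $1-\delta$ their pattern is constant on $\boldsymbol x+[-\rho,\rho]\boldsymbol e_v$.

**Lemma 2.** *If the first $k$ layers are $\varepsilon$-insensitive to $v$, they are $(4\Delta^2\varepsilon+N2^{-n})$-blind to $v$.*

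The proof is in Appendix A.2. The next lemma is the source of the complex advantage: a polynomial that depends additively on two bit strings rarely has a root near the integer given by their bitwise product.

**Lemma 3.** *For $s,t\in\{0,1\}^n$, let $P(s,t)=\sum_j2^{j-1}s_jt_j$ and $q(y;s,t)=A_s(y)+B_t(y)$, where $A_s,B_t$ are real polynomials of degree at most $N$. For uniform $(s,t)$ and $P=P(s,t)$,*
$$
\Pr\big[\,|q'(P;s,t)|>6N|q(P;s,t)|\,\big]\le7N2^{-n/33}.
$$

**Proof.** Put $U(s,t)=q'(P(s,t);s,t)$. Let $S$ be the part of the event on which $U>0$, and let $\beta$ be its probability. The part with $U<0$ is handled by negating $q$.

Given $(s,t)$, draw $t'$ from the conditional law of $t$ given $(s,P)$. Independently, draw $s'$ from the conditional law of $s$ given $(t,P)$. The pairs $(s,t)$, $(s,t')$ and $(s',t)$ all have the same value of $P$.

For $(s,t)\in S$, let $r_1(s,t)$ be the probability that $(s,t')\in S$ and $U(s,t')\ge U(s,t)$. We claim that
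$$
\Pr[(s,t)\in S,\ r_1(s,t)<\beta/4]\le\beta/4 .
$$
Indeed, condition on $(s,P)$ and choose a pair in this event with the least $U$. All pairs in the event are counted by its $r_1$. The same bound holds for the analogous quantity $r_2$, defined with $s'$.

Hence, with probability at least $(\beta/2)(\beta/4)^2$, all three pairs lie in $S$ and $(s,t)$ has the least $U$ among them. Now use
$$
q(\,\cdot\,;s',t')=q(\,\cdot\,;s,t')+q(\,\cdot\,;s',t)-q(\,\cdot\,;s,t).
$$
On that event, $q'(P;s',t')$ is at least each of the three values of $U$. It follows that
$$
q'(P;s',t')>2N|q(P;s',t')|.
$$
So $q(\,\cdot\,;s',t')$ is a nonzero polynomial with a complex root at distance less than $1/2$ from $P$. This places $P$ in a list of at most $N$ integers determined by $(s',t')$.

The sampling is independent across coordinates. If $(s'_j,t'_j)\ne(1,1)$, then $s_jt_j=0$. The outcome $(s'_j,t'_j)=(1,1)$ occurs together with $s_jt_j=1$ with probability $1/4$, and together with $s_jt_j=0$ with probability $1/16$. Thus the best guess of $P$ from $(s',t')$ succeeds with probability $(15/16)^n$.

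We obtain $\beta^3/32\le N(15/16)^n$. Adding the two signs of $U$ gives the stated bound. $\square$

**Lemma 4.** *The first two layers are $(100N^32^{-n/33})$-insensitive to every node of level 2.*

**Proof.** Fix $g$ and a $v$-experiment with $v$ at level 2. Write $y=x_v$, and let $\boldsymbol z\in\mathbb R^{2n}$ list the leaf inputs below $v$. Put $\alpha_j=|z_j|$. Let $s,t\in\{0,1\}^n$ indicate which of the $a$'s and $b$'s are positive, so that $y=P(s,t)+h$.

*Step 1: one monomial dominates.* Expand the polynomial at $\boldsymbol x$ of each test in the first two layers as
$$
T=\sum_{\boldsymbol m}q_{\boldsymbol m}(y)\boldsymbol z^{\boldsymbol m}.
$$
Its degree is at most $N$, so it has at most $2^{2n^2}$ terms. Call $\boldsymbol x$ *separated* if, in each expansion, any two nonzero terms differ in modulus by a factor of at least 3.

Fix $\boldsymbol m\ne\boldsymbol m'$ and an index $j$ with $m_j\ne m'_j$. Condition on everything except $\alpha_j$. As $\alpha_j$ varies, the first layer has at most $2N+1$ patterns, so at most $N(2N+1)$ polynomials occur. For each of them, the two terms violate separation only when $\log\alpha_j$ lies in an interval of length less than 4. Therefore $\boldsymbol x$ fails to be separated with probability at most
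$$
2^{4n^2}\cdot\frac{4N(2N+1)}{2^{n^3}-1}\le2^{-n}.
$$
At a separated input, each test has the sign of its largest term, and
$$
|T(\boldsymbol x)|\ge\tfrac13\sum_{\boldsymbol m}|q_{\boldsymbol m}(y)|\boldsymbol\alpha^{\boldsymbol m}.\tag{5}
$$

*Step 2: the polynomials are additive.* Now fix $\boldsymbol\alpha$. A first-layer test has the form $u_0(y)+\sum_ju_jz_j$, with $u_0$ affine. Let $j^*$ be the first index maximizing $|u_j|\alpha_j$, and let $u^*$ be the maximum. All tests of one neuron have the same $j^*$.

Split the $y$-axis into at most $6N+1$ intervals or points on which $u_0$ and $u_0\pm u^*$ have constant signs for all these tests. Fix one part $I$, and consider separated inputs with $y\in I$. The test has the sign of $u_0$ if $|u_0|\ge u^*$ on $I$, and the sign of $u_{j^*}z_{j^*}$ otherwise. So the piece used by each first-layer neuron depends on at most one bit of $(s,t)$. If a value of that bit does not occur, assign it any piece.

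For each test in the first two layers, this defines coefficients $q_{\boldsymbol m}(y;s,t)$ for all $(s,t)$. They have the additive form of Lemma 3, and they agree with the true coefficients at separated inputs with $y\in I$.

*Step 3: reduction to one polynomial.* Put $Q(y;s,t)=(q_{\boldsymbol m}(y;s,t)\boldsymbol\alpha^{\boldsymbol m})_{\boldsymbol m}$. If (4) fails at such an input, then (5) gives
$$
\|Q'(y;s,t)\|_1>(\Lambda/3)\|Q(y;s,t)\|_1.\tag{6}
$$
Following Indyk [6], take a vector $\boldsymbol\xi$ of independent standard Cauchy variables, and set $q=\langle\boldsymbol\xi,Q\rangle$. The inner product of $\boldsymbol\xi$ with a fixed vector is distributed as its $\ell_1$ norm times a standard Cauchy variable. Hence, for each $(s,t)$, with probability at least $1/2$ we have both $|q'|\ge\|Q'\|_1/4$ and $|q|\le4\|Q\|_1$ at $y$.

Some $\boldsymbol\xi$ therefore gives $|q'|>(\Lambda/48)|q|\ge6N|q|$ for at least half of the pairs satisfying (6). By Lemma 3, applied to $q(\,\cdot+h;s,t)$, the event (6) has probability at most $14N2^{-n/33}$.

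Summing over tests and parts $I$ bounds the failure probability by $2^{-n}+14N^2(6N+1)2^{-n/33}$, which suffices. $\square$

The next lemma shows that each further layer gains at most one level.

**Lemma 5.** *Let $k<L$, and let the children of $v$ be inner nodes. If the first $k$ layers are $\delta$-blind to each child, then the first $k+1$ layers are $\varepsilon$-insensitive to $v$, where*
$$
\varepsilon=n\delta+(64nN+MN\Delta)2^{-n}.
$$

**Proof.** Let $w_1,\dots,w_n$ be the children, and draw $\boldsymbol x^{(0)}$ from a $v$-experiment. Obtain $\boldsymbol x^{(j)}$ from $\boldsymbol x^{(j-1)}$ by replacing the signal in the coordinate $x_{w_j}$ with an independent copy $h'_j$. The coordinate $x_v$ is left unchanged.

*Step 1: the last point.* In $\boldsymbol x^{(n)}$, the mask $P_v$ is uniform on $\{0,\dots,2^n-1\}$ and independent of the other coordinates. Fix those coordinates and $g$. At most $MN$ test polynomials occur on the resulting line. Those that do not vanish identically on it have at most $MN\Delta$ complex roots in total.

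Except with probability $MN\Delta2^{-n}$, the value $x_v$ is at distance at least $1/2$ from all these roots. In that case every test satisfies
$$
|\partial_vT(\boldsymbol x^{(n)})|\le2\Delta|T(\boldsymbol x^{(n)})|.\tag{7}
$$

*Step 2: one replacement.* Fix $j$ and put $w=w_j$. Let $\boldsymbol z$ be $\boldsymbol x^{(j-1)}$ with the coordinate $x_w$ set to $P_w$. Then
$$
\boldsymbol x^{(j-1)}=\boldsymbol z+h_w\boldsymbol e_w,\qquad\boldsymbol x^{(j)}=\boldsymbol z+h'_j\boldsymbol e_w.
$$
The coordinates of $\boldsymbol z$ outside the subtree of $w$ are independent of everything strictly below $w$. Conditionally on them, $\boldsymbol z$ comes from a $w$-experiment. So, except with probability $\delta$, the pattern of the first $k$ layers is constant on $\boldsymbol z+[-\rho,\rho]\boldsymbol e_w$. Each test of the first $k+1$ layers then has the same polynomial $T$ at both points.

Let $p(h)$ be the value of $T$ or of $\partial_vT$ at $\boldsymbol z+h\boldsymbol e_w$, and let $\|\cdot\|$ be the maximum norm on $[-\eta,\eta]$. By (P2), $\|p-p_0\|\le\tau/2$ for some $p_0$ of degree at most $D$. By (2), the set where $|p_0|<2^{-nD}\|p_0\|$ has length at most $8\eta2^{-n}$. Outside this set,
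$$
\theta(\|p\|+\tau)\le|p(h)|+\tau\le\|p\|+\tau,\qquad\theta=2^{-nD}/3.\tag{8}
$$

The point $\boldsymbol z$ depends on $h_w$ only through its sign, and it does not depend on $h'_j$. Given $g$ and $\boldsymbol z$, each of these two variables therefore has density at most $2/\eta$. Hence (8) holds at both of them, for all of the at most $2N$ polynomials $p$, except with probability $64N2^{-n}$.

*Step 3: conclusion.* Outside the exceptional events, each replacement changes $|T|+\tau$ and $|\partial_vT|+\tau$ by a factor between $\theta$ and $1/\theta$. Combining this with (7) gives
$$
|\partial_vT(\boldsymbol x^{(0)})|\le2\Delta\theta^{-2n}\big(|T(\boldsymbol x^{(0)})|+\tau\big).
$$
Finally, $2\Delta\theta^{-2n}=2\Delta\,9^n2^{2n^2D}\le\Lambda$, so (4) holds. $\square$

**Lemma 6.** *Every real polynomial $p$ of degree at most $\Delta$ satisfies*
$$
\mathbb E\big(p(h_o)-\operatorname{sgn}h_o\big)^2\ge1-(2n+4)/K.
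$$

Thus a network whose pattern ignores the root signal cannot recover its sign in the output layer. The proof is in Appendix A.3.

### 3.3 Proofs of the separations

**Proof of Theorem 1.** *Part i).* For real $a,b$ with $|a|>1$ and $b\ne0$,
$$
G(a,b):=\sigma_{cr}(a+1+b\boldsymbol i)-\sigma_{cr}(a+b\boldsymbol i)=\mathbf 1\{ab>0\}.
$$
The first layer computes each leaf digit as
$$
\chi_w=\tfrac12\big(G(a_w,b_w)+G(a_w,1)+G(b_w,1)-1\big).
$$
Layer $\ell\ge2$ computes each digit of level $\ell$ as
$$
\chi_v=G\big(2^{3K}(x_v-P_v),1\big).
$$
Inputs are carried forward by the identity $\sigma_{cr}((1+\boldsymbol i)x)=(1+\boldsymbol i)x$ for real $x$. The output is $2\chi_o-1=f$. The width is $O(d)$ and the weights are $O(2^{3K+n})$.

*Part ii).* Take $g$ from Lemma 1. By Lemmas 2, 4 and 5, the first $\ell$ layers are $\delta_\ell$-blind to every node of level $\ell$, where
$$
\delta_2=400\Delta^2N^32^{-n/33}+N2^{-n},
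$$
$$
\delta_{\ell+1}=4\Delta^2\big(n\delta_\ell+(64nN+MN\Delta)2^{-n}\big)+N2^{-n}.
$$
Since $\Delta=N^L$ and $M\le(3N^{L+1})^L$, we have $\delta_L\le(nN)^{CL^2}2^{-n/33}$ for an absolute constant $C$. Moreover, $N^{CL^2}\le2^{3Ccn}$. For a small absolute $c$ and large $n$, it follows that $\delta_L\le2^{-\gamma n}\le1/K$.

Apply blindness to the root experiment with $h=0$, which is independent of $h_o$. Recall that $|h_o|\le\eta\le\rho$. With probability at least $1-1/K$, the output of $g$ is therefore a single polynomial in $h_o$, of degree at most $\Delta$, over the whole range of $h_o$. Lemma 6 gives
$$
\mathbb E(g-f)^2\ge\Big(1-\frac1K\Big)\Big(1-\frac{2n+4}K\Big)\ge1-\frac{3n}K.
$$
Since $\sup|g-f_R|\le1/K$, the triangle inequality in $L_2$ proves ii).

*Part iii)* is proved in Appendix A.4. $\square$

**Proof of Corollary 1.** Use a tree with $L+1$ levels. Treat each leaf like an inner node with mask zero, so that it carries the single input $x_w=h_w$. Zero layers are trivially $0$-blind to each leaf.

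Applying Lemmas 5 and 2 a total of $L$ times shows that all $L$ layers are $(1/K)$-blind to the root. Statement ii) follows as above. For iii), use the construction of Appendix A.4, in which the leaf digits now take one layer. $\square$

## 4 Simulation with One More Layer

Theorem 1 iii) concerns one target. We now show that curvature lets one extra layer handle every complex-reaction network.

**Theorem 2.** *Let $\varphi$ be a curved rectifier, and let $1\le k\le L$. Let $f_{CR}$ be a complex-reaction network on $\mathbb C^d$ of depth $L$ and width at most $m$, where $m\ge d$. For every compactly supported probability measure $\mu$ on $\mathbb C^d\cong\mathbb R^{2d}$ and every $\varepsilon>0$, there is a $\varphi$-network $f_R$ with*
$$
\text{depth }L+\lceil L/k\rceil,\qquad\text{width at most }(6m+3)^{4^k},\qquad\mathbb E_\mu(f_R-f_{CR})^2<\varepsilon .
$$
*The same holds with a spline network of degree $4^k$ that has at most one breakpoint per neuron.*

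The width does not depend on $\mu$, on $\varepsilon$, or on the weights of $f_{CR}$. Take $k=L$. Together with Theorem 1, this shows that for each fixed $L\ge2$, the least depth at which spline networks of bounded degree simulate all depth-$L$ complex-reaction networks in polynomial size is exactly $L+1$. For curved rectifiers, the same upper bound is matched by the weight-restricted lower bound (b).

A direct simulation would spend one layer on the product $[z]_R[z]_I$ and another on its sign. We avoid this by carrying low-degree monomials of the neurons along with the neurons themselves. A product of signs is the sign of a product, so a single layer can update all these monomials.

Say that a real layer *provides* a function if that function is an affine combination of its neurons. Define
$$
J_\delta(u,y)=\delta^{-2}\big(\mathrm{ReLU}(u-\delta+\delta^2y)-\mathrm{ReLU}(u-\delta)\big).
$$
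Then $|J_\delta(u,y)|\le|y|$. For fixed $u$ and $y$, we have $J_\delta(u,y)=y\mathbf 1\{u>0\}$ for all sufficiently small $\delta>0$.

**Lemma 7.** *Suppose a real layer provides all monomials of degree at most $4r$ in the real and imaginary parts of the inputs to a complex-reaction layer of width $m$. Then one further layer of at most $4(6m+3)^r$ ReLU neurons provides all monomials of degree at most $r$ in the real and imaginary parts of its outputs. At each fixed input, this is exact for all sufficiently small $\delta$.*

**Proof.** Let $a_j+b_j\boldsymbol i$ be the pre-activations, and put $\vartheta_j=\operatorname{sgn}(a_jb_j)\in\{-1,0,1\}$. The outputs have parts $\pi_ja_j$ and $\pi_jb_j$, where
$$
\pi_j=\mathbf 1\{a_jb_j\ge0\}=1+\tfrac12\vartheta_j-\tfrac12\vartheta_j^2 .
$$
A monomial of degree at most $r$ in these parts equals $y\prod_{j\in S}\pi_j$. Here $|S|\le r$, and $y$ is a monomial of degree at most $r$ in the $a_j,b_j$.

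Expanding the product gives a linear combination of at most $3^r$ terms $y\operatorname{sgn}u$, with
$$
u=\prod_{j\in S}(a_jb_j)^{e_j},\qquad e_j\in\{0,1,2\}.
$$
Both $u$ and $y$ have degree at most $4r$ in the inputs to the complex layer, so both are provided. For small $\delta$, we have $y\operatorname{sgn}u=J_\delta(u,y)-J_\delta(-u,y)$, which uses four neurons. There are at most $(2m+1)^r$ monomials to compute. $\square$

**Proof of Theorem 2.** Put $R=4^k$, and split $f_{CR}$ into $\lceil L/k\rceil$ blocks of at most $k$ layers.

The $R$-th powers of affine forms span the polynomials of degree at most $R$ in $2m$ variables. So one layer of at most $(2m+1)^R$ neurons with activation $t^R$ provides all such polynomials in the inputs to a block. Now apply Lemma 7 once for each layer of the block. The available degree drops by a factor of 4 each time, and is at least 1 at the end.

This gives a spline network $g_\delta$ of the required depth and width. At each input, $g_\delta=f_{CR}$ for all small $\delta$. Since $|J_\delta(u,y)|\le|y|$, induction over the layers shows that $g_\delta$ is bounded on the support of $\mu$, uniformly in $\delta$. By dominated convergence, we can fix $\delta$ with $\mathbb E_\mu(g_\delta-f_{CR})^2<\varepsilon$.

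It remains to replace the activations by $\varphi$. On one half-line, $\varphi$ is analytic and not a polynomial, so there is a point at which none of its derivatives vanishes. Finite differences at that point approximate $t^j$ uniformly on compact sets, using $j+1$ neurons. If $\lambda_\pm$ are the slopes of $\ell_\pm$, then
$$
\varphi(At)/A\longrightarrow\lambda_-t+(\lambda_+-\lambda_-)\mathrm{ReLU}(t)
$$
uniformly as $A\to\infty$. Hence three neurons approximate ReLU on compact sets.

All activations of $g_\delta$ are continuous, so these replacements change its output arbitrarily little on the support of $\mu$. The resulting width is at most
$$
\max\big\{(R+1)(2m+1)^R,\ 12(6m+3)^{R/4}\big\}\le(6m+3)^R.\qquad\square
$$

## 5 Conclusions

Complex-reaction networks have an exponential advantage over real-valued networks of equal depth, for every depth $L\ge2$. Against spline networks the advantage is worth exactly one layer. The same holds against curved rectifiers, subject to the weight bound in the lower bound. The method also separates all adjacent depths for standard smooth activations.

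Three limitations remain.

1. For transcendental activations, we use the weight bound to control the local degree and the number of zeros on a line. The weight-free bounds of Khovanskii [7] are exponential in the size, which is too weak here.
2. Our lower bound is exponential in $d^{1/(L-1)}$, whereas the ReLU hierarchy of [10] is exponential in $d$. We do not know whether this loss is necessary.
3. Our measures involve widely separated scales, and the leaf inputs in Theorem 1 are doubly exponentially large. Some irregularity is to be expected. For regular targets and distributions, separations between large constant depths would imply open threshold-circuit lower bounds [14].

## Appendix A: Remaining Proofs for Theorem 1

### A.1 Proof of Lemma 1

In case (a), take $g=f_R$ and $\tau=0$. Then (P1) is trivial. All test polynomials have degree at most $\sqrt K\le D$, which gives (P2).

In case (b), put $B=DK/10$ and $\tau=2^{-3B}$.

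*Approximating the activation.* Cut the positive half-line at the points $t_j=(17/16)^j-1$. Stop once $|\psi_+|\le2^{-2B}$ on the remaining ray, which takes $O(B)$ points. On that ray, use $\ell_+$.

On $[t_j,t_{j+1}]$, use $\ell_+$ plus the Taylor polynomial of $\psi_+$ at $t_j$. The length of this interval is one quarter of the radius $(1+t_j)/4$ in Definition 2. By Cauchy's estimates, degree $O(B)$ gives error at most $2^{-2B}$, and the derivative of the piece on its interval is $O(1)$.

Treat the negative half-line in the same way, and keep the values of $\varphi$ at the breakpoints. The resulting function $\tilde\varphi$ has degree and number of breakpoints $O(B)$, hence at most $K^2$ for large $n$. Let $C_\varphi\ge1$ bound the slopes of its pieces and the Lipschitz constant of $\varphi$.

*The network.* Replace $\varphi$ by $\tilde\varphi$ in $f_R$. Add to each hidden bias an independent variable uniform on $[-2^{-2B},2^{-2B}]$. This defines $g$, whose size and degree are at most $N$.

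Put $\Gamma=(2C_\varphi2^{\gamma n}W^{\sqrt K})^{L+1}$. Then $\log\Gamma=O(K^{3/2})$, while $B\ge n^2K^{3/2}/100$. So $\Gamma\le2^B$ for large $n$. Propagating errors through the layers gives
$$
\sup|g-f_R|\le\Gamma(C_\varphi+1)2^{-2B}\le1/K.
$$
The chain rule shows that the polynomial of any test at $\boldsymbol x$ satisfies
$$
|\partial_vT(\boldsymbol x)|\le\Gamma\le2^B\quad\text{for every }v.\tag{9}
$$

*Property (P1).* Given the input and the earlier layers, a test is uniform on an interval of length $2^{1-2B}$. Its modulus is less than $\tau$ with probability at most $2^{-B}\le2^{-n}$. Sum over the tests.

*Property (P2).* Let $p(h)$ be $T$ or $\partial_vT$ evaluated at $\boldsymbol z+h\boldsymbol e_w$. By assumption, $T$ is the polynomial of the test at every point of the segment. So (9) gives $|p-p(0)|\le2^{B+1}$ on $[-\rho,\rho]$.

Applying (1) repeatedly yields $|p^{(D+1)}|\le2^{B+1}(\Delta^2/\rho)^{D+1}$ there. By (3), the Taylor polynomial of degree $D$ has error on $[-\eta,\eta]$ at most
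$$
2^{B+1}(\Delta^2\eta/\rho)^{D+1}\le2^{B+1-KD/2}=2^{1-4B}\le\tau/2.\qquad\square
$$

### A.2 Proof of Lemma 2

Draw $\boldsymbol x$ from a $v$-experiment. For each fixed $\xi$, the point $\boldsymbol x+\xi\boldsymbol e_v$ also comes from a $v$-experiment. Call $\xi\in[-\rho,\rho]$ *bad* if (4) fails at this point for some test in the first $k$ layers.

The expected fraction of bad $\xi$ is at most $\varepsilon$. So, except with probability $4\Delta^2\varepsilon$, this fraction is less than $1/(4\Delta^2)$. By (P1), except with probability $N2^{-n}$, all tests have modulus at least $\tau$ at $\boldsymbol x$. Assume that both events hold.

We argue by induction over the first $k$ layers. If the earlier layers have a constant pattern on the segment, then a test of the current layer is a single polynomial $T(\xi)$ there. Let $A=\max|T'|$ on $[-\rho,\rho]$.

By (1), $|T'|\ge A/2$ on a subinterval of length $\rho/(2\Delta^2)$. This subinterval contains a point that is not bad, so
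$$
A/2\le\Lambda\big(|T(0)|+\rho A+\tau\big).
$$
Since $\Lambda\rho=1/8$, we obtain
$$
\rho A\le\tfrac13\big(|T(0)|+\tau\big)\le\tfrac23|T(0)|.
$$
Thus $T$ has constant sign on the segment. In particular, if $T(0)=0$, it vanishes identically. This completes the induction. $\square$

### A.3 Proof of Lemma 6

Let $q$ be the odd part of $p$, and let $u=|h_o|$. By symmetry, the error is at least $\mathbb E(1-q(u))^2$. We may assume that this is at most 1, so that $\mathbb E\,q(u)^2\le4$.

Let $A=\max|q|$ on $[-\eta,\eta]$. By (1), $|q'|\le\Delta^2A/\eta$ there. So $|q|\ge A/2$ on a subinterval of $[0,\eta]$ of length $\eta/(2\Delta^2)$. At least half of this subinterval lies in $[\eta^2,\eta]$, where $u$ has density at least $1/(\eta K)$. Hence $A^2/(16\Delta^2K)\le4$, that is, $A\le8\Delta\sqrt K$.

Since $q(0)=0$, the derivative bound and (3) give $|q(u)|\le2^nu/\eta$. Therefore
$$
\mathbb E(1-q(u))^2\ge1-2\,\mathbb E\min\{1,|q(u)|\}\ge1-\frac2K\int_0^K\min\{1,2^{n-t}\}\,dt\ge1-\frac{2n+4}K.\qquad\square
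$$

### A.4 Proof of Theorem 1 iii)

If $\ell_+$ and $\ell_-$ have different slopes, then $\varphi(t+1)-\varphi(t)$ has distinct finite limits at $\pm\infty$. Otherwise $2\varphi(t)-\varphi(2t)$ does. After an affine normalization, two neurons therefore compute a function $H$ with
$$
H(t)=\mathbf 1\{t>0\}+O(1/|t|)\qquad\text{for }|t|\ge2 .
$$
Put $\hat H(t)=H(2^{5K}t)$. It equals $\mathbf 1\{t>0\}$ up to $O(2^{-3K})$ whenever $|t|\ge\eta^2/2$.

To carry an inner input through a layer, choose $t_0\ne0$ with $\varphi'(t_0)\ne0$, and use
$$
\frac{\varphi(t_0+2^{-3K}x)-\varphi(t_0)}{2^{-3K}\varphi'(t_0)}=x+O(4^n2^{-3K})\qquad\text{for }|x|\le2^{n+1}.
$$

The first two layers estimate each leaf digit by
$$
\hat\chi_w=\hat H\big(\hat H(a_w)+\hat H(b_w)-\tfrac32\big).
$$
Layer $\ell+1$ estimates each digit of level $\ell\ge2$ by $\hat\chi_v=\hat H(\hat x_v-\hat P_v)$. Here $\hat x_v$ is the carried input, and $\hat P_v$ is formed from the estimated digits of the children.

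Inductively, $\hat x_v-\hat P_v$ differs from $h_v$ by $O(4^n2^{-3K})\le\eta^2/2$. Since $|h_v|\ge\eta^2$, every estimated digit has error $O(2^{-3K})$. The output $2\hat\chi_o-1$ thus has squared error at most $2^{-K}$. The width is $O(d)$, and all weights are $O(2^{8K})\le W$. $\square$
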